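\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,fullpage}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathcal T}
\newcommand{\im}{\mathrm i}
\newcommand{\ep}{\varepsilon}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sinc}{sinc}

\begin{document}

\title[Stability thresholds for tomographic phase retrieval]{Stability Thresholds for Tomographic Phase Retrieval: $2n$ Coded Diffraction Patterns in Random Directions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Noise amplification is analyzed for $n\times n\times n$ objects in the discrete Born model of 3D tomography. For $\rho n$ directions with uniformly random slopes, the condition number of computed tomography is shown to be, with high probability, at least exponential in $n$ if $\rho<2$ and at most polynomial if $\rho>2$. Phase retrieval with a single random phase mask has the same threshold at each fixed object whose exit waves satisfy polynomial upper and lower bounds. This covers all weak objects in bright field and randomly perturbed objects in dark field. No choice of directions avoids exponential instability when $\rho<40/21$, and no alias-free choice does when $\rho<2$.

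These numbers come from a continuum theorem. For any symmetric convex support and any continuous density of directions, it identifies the region of stably resolved frequencies up to its boundary. If the density is positive, no scheme resolves that region with asymptotically fewer views.
\end{abstract}

\maketitle

\section{Introduction}

Every tomographic experiment has to settle how many views to take and in which directions. The classical guide is the criterion of Crowther, DeRosier and Klug \cite{CDK}: an evenly spaced tilt series should have $\pi$ views per resolution element across the diameter of the object.

Diffractive imaging adds the difficulty that each view yields only Fourier intensities. Fannjiang \cite{F21,F22} showed that a random mask makes up for the missing phases, so that $n+1$ coded diffraction patterns determine a nondegenerate object of $n^3$ voxels. His theorems concern exact data. The paper \cite{F21} ends with two open problems: to analyze stability under noise, and to decide which measurement scheme is optimal and in what sense.

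Both problems lead to the question studied here. How many views, in which directions, are needed for the noise amplification to be polynomial in $n$ instead of exponential? For directions with uniformly random slopes the answer is $2n$, about twice the number in the uniqueness theorem. No scheme improves on this by more than five percent. In particular, every scheme of $n+1$ patterns is exponentially unstable.

The closest earlier results are the following. Orlov \cite{Orlov} characterized the continuous families of directions that give complete data. For finitely many directions, Logan \cite{Logan}, Louis \cite{Louis} and Maass \cite{Maass} studied the spectra of invisible objects, or \emph{ghosts}, supported in a disc or ball; see \cite{MS} for sampling on regular grids. Unnikrishnan and Vetterli \cite{UV} found when a band-limited function on $\R^d$ is determined by its values on at most $d$ periodic families of parallel hyperplanes. Our criterion is a local, non-periodic counterpart of theirs. The number $2n$ is also the number of angles in the 2D pseudopolar transform \cite{ACDIS}. To our knowledge, no sharp threshold was known for general distributions of directions in 3D. As for intensity data, the recent guarantees \cite{HL,CJWX} use logarithmically many independent masks on the same wave. Here the mask never changes and each projection is seen once.

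Section \ref{sec:discrete} fixes the discrete model and Section \ref{sec:band} proves two sampling lemmas in one variable. In Section \ref{sec:cont} we find the frequencies resolved by random directions with a continuous density, and prove that a positive density is optimal for the frequencies it resolves (Theorem \ref{thm:res}). Section \ref{sec:patterns} treats a single coded pattern. In Section \ref{sec:stable} we reduce phase retrieval to computed tomography (CT) with polynomial loss, for a fixed object satisfying the admissibility condition \eqref{adm} (Theorem \ref{thm:red}). We then locate the threshold for CT (Theorem \ref{thm:CT}) and for phase retrieval (Theorem \ref{thm:main}). Section \ref{sec:end} lists what remains open.

Throughout, $n$ is large. The positive constants $C,c$ may change from line to line and may depend on fixed parameters, but not on $n$.

\section{Discrete tomography}\label{sec:discrete}

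We use the model of \cite{AS,F21,F22}. Put $\Z_n=\Z\cap[-n/2,n/2)$ and $p=2n-1$. An object is a function $f:\Z_n^3\to\C$, and $\|\cdot\|$ is the $\ell^2$ norm. The Fourier transform
\[
\wh f(\xi)=\sum_x f(x)e^{-\im\pi x\cdot\xi}
\]
has period cell $Q=[-1,1]^3$. With suprema taken over $\R^3$,
\begin{equation}\label{growth}
\|f\|\le\sup|\wh f|\le n^{3/2}\|f\|,\qquad
|\wh f(\xi+\im y)|\le e^{\pi n\|y\|_1/2}\sup|\wh f| .
\end{equation}

A \emph{direction of family $j$} is a vector $t\in\R^3$ with $t_j=1$ whose other two entries, the slopes $\alpha,\beta$, lie in $[-1,1]$. Let $D_p(s)=p^{-1}\sum_{l\in\Z_p}e^{2\pi\im ls/p}$. The projection along $t=(1,\alpha,\beta)$ is
\begin{equation}\label{proj}
f_t(k)=\sum_x f(x)\,D_p(k_1+\alpha x_1-x_2)\,D_p(k_2+\beta x_1-x_3),\qquad k\in\Z_p^2 .
\end{equation}
The other two families are obtained by permuting coordinates.

\begin{prop}[Fourier slice theorem \cite{AS}]
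Let $t$ be of family $j$ and let $\Lambda=(2/p)\Z_p$. The discrete Fourier transform of $f_t$ consists of the values of $\wh f$ at the $p^2$ points $\xi\in t^\perp$ with $\xi_i\in\Lambda$ for $i\ne j$.
\end{prop}

We call these values the \emph{measured samples}. Modulo periods, their locations lie in
\begin{equation}\label{sheet}
\{\xi\in Q:\ t\cdot\xi\in2\Z\}.
\end{equation}
A \emph{scheme} is a finite list $\T$ of directions. Its stability is measured by
\[
\sigma(\T)=\min_{\|f\|=1}\ \max_{t\in\T}\|f_t\| .
\]
For $|\T|=O(n)$, this is the reciprocal of the condition number of CT up to polynomial factors. The scheme is \emph{alias-free} if $|\alpha|+|\beta|\le1$ for all its directions. Then only the central plane in \eqref{sheet} meets the interior of $Q$. Any union of tilt series about coordinate axes is alias-free.

We consider two random schemes, each made of $m=\lfloor\rho n\rfloor$ independent directions. In the \emph{uniform scheme}, the family is uniform on $\{1,2,3\}$ and the slopes are uniform on $[-1,1]^2$. In the \emph{single-axis scheme}, the direction is $(1,\alpha,0)$ or $(\alpha,1,0)$ with equal probability, and $\alpha$ is uniform on $[-1,1]$.

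\section{Band-limited functions}\label{sec:band}

The first lemma says that random points above the Nyquist density control a band-limited function locally. Jensen's formula along lines is used for a related purpose in \cite{JM}.

\begin{lem}\label{lem:random}
For each $\ep>0$ there are $C,c>0$ with the following property. Let $R\ge C$, and let $s_1,\dots,s_m$ be independent random points of $\R\cup\{\infty\}$ such that $\sum_l\Pr(s_l\in I)\ge(1+\ep)|I|$ for every interval $I\subset[-R,R]$. With probability at least $1-e^{-cR}$, every entire function with $|\phi(z)|\le e^{\pi|\Im z|}$ satisfies
\[
|\phi(0)|\le e^{CR}\max_{|s_l|\le R}|\phi(s_l)|+e^{-cR}.
\]
\end{lem}

\begin{proof}
Choose a small $a>0$ with $1-e^{-(1+\ep)(a-a^2)}\ge(1+\ep/2)a$, and $M$ with $(1+\ep/2)(1-e^{-M})>1$. Let $I_j=[ja,(j+1)a-a^2]$. Each $I_j\subset[-R,R]$ contains one of the points with probability at least $(1+\ep/2)a$.

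Let $W(s)=\min(M,\log^+(R/|s|))$, and let $W_j$ be its minimum on $[ja,(j+1)a]$. Then $a\sum_jW_j\ge2R(1-e^{-M})-2aM$. So the sum $Y$ of the $W_j$ over the occupied $I_j$ has mean at least $(2+2c)R$. The occupancy indicators are negatively associated, and hence Hoeffding's inequality applies to them \cite{DR}. It gives $Y\ge(2+c)R$ except with probability exponentially small in $R$.

Pick one point from each occupied $I_j$ with $W_j>0$. This gives nodes $x_1<\dots<x_J$ in $(-R,R)$ that are at least $a^2$ apart. Let $L$ be the Lagrange interpolant of $\phi$ at the nodes, and let $\delta=\max|\phi(x_j)|$. For $|z|\le R$,
\[
|L(z)|\le\delta\sum_{j=1}^J\frac{(2R/a^2)^{J-1}}{(j-1)!\,(J-j)!}\le\delta e^{4R/a^2}.
\]
The mean of $\pi|\Im z|$ on $|z|=R$ is $2R$, and $\sum_j\log(R/|x_j|)\ge Y$. Jensen's formula therefore gives
$|\phi(0)-L(0)|\le(1+\delta e^{4R/a^2})e^{2R-Y}$, and the lemma follows.
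\end{proof}

The second lemma is the truncation estimate of Helms and Thomas \cite{HT}.

\begin{lem}\label{lem:interp}
For each $\eta\in(0,1)$ there are $C,c>0$ such that every entire function with $|\phi(z)|\le e^{\pi(1-\eta)|\Im z|}$ satisfies
\[
|\phi(x)|\le3R\max_{k\in\Z,\ |k-x|\le R}|\phi(k)|+e^{-cR},\qquad x\in\R,\quad R\ge C .
\]
\end{lem}

\begin{proof}
Let $\sinc z=\sin(\pi z)/(\pi z)$ and $M=\lfloor\eta R\rfloor$. The function $\phi(z)\sinc^M(\eta(z-x)/M)$ is square integrable on $\R$ and has type at most $\pi$. Evaluate its cardinal series at $z=x$. A term with $|k-x|\le R$ is at most $|\phi(k)|$. Any other term is at most $(R/(\pi|k-x|))^M$, and these add up to $O(R\pi^{-M})$.
\end{proof}

\section{Continuum tomography}\label{sec:cont}

In this section $K\subset\R^3$ is a convex body symmetric about the origin, with support function $h(v)=\max_{x\in K}x\cdot v$. Objects are integrable functions supported in $nK$, and $\wh f(\xi)=\int f(x)e^{-\im\pi x\cdot\xi}dx$. Directions are unit vectors, and $P_tf$ is the X-ray projection onto $t^\perp$. By the slice theorem, $|\wh f|\le\|P_tf\|_1$ on $t^\perp$.

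A \emph{profile} is an even continuous function $w\ge0$ on $S^2$ of mass $|w|=\int w>0$. Its random scheme consists of the first $\lfloor|w|n\rfloor$ terms of an independent sequence with density $w/|w|$. For $\xi\ne0$ define
\begin{equation}\label{Gamma}
d(\xi,v)=\frac1{|\xi|}\int_{S^2\cap\xi^\perp}|t\cdot v|\,w(t)\,d\ell(t),\qquad
\Gamma(\xi)=\max_{v\ne0}\frac{d(\xi,v)}{h(v)},
\end{equation}
where $d\ell$ is arc length. The function $\Gamma$ is continuous and homogeneous of degree $-1$.

The plane $t^\perp$ meets the line $\xi+sv$ at $s=-t\cdot\xi/t\cdot v$. By the coarea formula, this map carries $w\,dt$ to the density $d(\xi+sv,v)$ wherever $\xi+sv\ne0$. The Nyquist density of $\wh f$ along the line is $nh(v)$. Thus $\Gamma(\xi)$ is the best oversampling ratio on any line through $\xi$.

We say that a sequence of schemes $\T_n$ \emph{has a ghost at $\xi_0$} if, for every $r>0$, there are $c\in(0,1)$ and, for all large $n$, a Schwartz function $g$ such that
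\begin{gather}
\sup|\wh g|=1,\qquad P_tg=0\quad\text{for all }t\in\T_n,\label{g1}\\
|\wh g(\xi)|\le e^{-cn(1+|\xi|)}\quad\text{for }|\xi-\xi_0|\ge r,\label{g2}\\
|g(x)|\le e^{-c|x|}\quad\text{for }x\notin(1-c)nK.\label{g3}
\end{gather}
The restriction $f$ of $g$ to $nK$ then has exponentially small projections and $\|f\|_1\le Cn^3$, while $|\wh f|\ge1/2$ somewhere within $r$ of $\xi_0$. The set of points at which there is a ghost is closed. We write $\nu_n=\frac1{2n}\sum_{t\in\T_n}(\delta_t+\delta_{-t})$.

\begin{thm}[Resolution and optimality]\label{thm:res}
Let $w$ be a profile.
\begin{enumerate}
\item[(i)] Let $S\subset\{\Gamma>1\}$ be compact and let $A>0$. With probability at least $1-1/n$, the random scheme of $w$ satisfies, for every object $f$,
\[
\sup_S|\wh f|\le n^C\max_{t\in\T_n}\|P_tf\|_1+n^{-A}\|f\|_1 .
\]
\item[(ii)] Suppose $\nu_n\to w\,dt$ weakly, as holds almost surely for the random scheme. Then there is a ghost at every $\xi_0$ with $\Gamma(\xi_0)<1$.
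\item[(iii)] Suppose $w>0$ everywhere, $0<\theta<1$ and $1<\kappa<1/\theta$. Every sequence of schemes with $|\T_n|\le\theta|w|n$ has a subsequence with a ghost at some $\xi_0$ satisfying $\Gamma(\xi_0)=\kappa$.
\end{enumerate}
\end{thm}

Part (iii) assumes nothing about the placement of the directions. Whatever they are, using a fixed fraction fewer views loses a frequency that $w$ resolves.

Ghosts will be built from the potential $u_\nu(\zeta)=\int\log|t\cdot\zeta|\,d\nu(t)$, $\zeta\in\C^3$. The dot product is bilinear.

\begin{lem}\label{lem:ghost}
Let $\nu_n\to\nu$ weakly and put $u=u_\nu$. Suppose that $\xi_0\in\R^3$, that $u(\xi_0)$ is finite, and that for some $\vartheta\in[0,1)$, $a\in\R^3$ and $B>0$,
\begin{equation}\label{touch}
u(\xi_0+x+\im y)\le u(\xi_0)+a\cdot x+\pi\vartheta h(y)+B(|x|^2+|y|^2)
\end{equation}
for all small $x,y\in\R^3$. Then there is a ghost at $\xi_0$, with constants $c$ that depend on the schemes only through $\nu$.
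\end{lem}

\begin{proof}
Since $u(\zeta)\le\nu(S^2)\log|\zeta|$, we may enlarge $B$ so that \eqref{touch} holds for all $x,y$. Call its right side $\Phi$.

We claim that $u_{\nu_n}\le\Phi+o(1)$ uniformly on $\C^3$. Outside a large ball this follows from logarithmic growth. Inside the ball, let $u^M_\nu$ be the potential formed with the continuous kernel $\max(\log|t\cdot\zeta|,-M)$. Then $u_{\nu_n}\le u^M_{\nu_n}$, and $u^M_{\nu_n}\to u^M_\nu$ uniformly. By Dini's theorem, $\max(u_\nu^M,\Phi)\to\Phi$ uniformly as $M\to\infty$. This proves the claim.

Define the entire function
\[
G(\xi_0+z)=\exp\big(-n[u(\xi_0)+a\cdot z+(B+1)\,z\cdot z]\big)\prod_{t\in\T_n}t\cdot(\xi_0+z).
\]
It vanishes on every $t^\perp$, and by the claim
\begin{equation}\label{Gbound}
n^{-1}\log|G(\xi_0+x+\im y)|\le-|x|^2+\pi\vartheta h(y)+(2B+1)|y|^2+o(1).
\end{equation}

For a lower bound, let $k_r(t)$ be the mean of $\log|t\cdot\xi|$ over the real ball $|\xi-\xi_0|\le r$. It is continuous in $t$. It is at least $\log|t\cdot\xi_0|-C$ uniformly in $r$, because the mean of $\log|1+sx_1|$ over the unit ball is bounded below uniformly in $s\in\R$. It tends to $\log|t\cdot\xi_0|$ as $r\to0$. The mean of $n^{-1}\log|G|$ over the ball converges to $\int k_r\,d\nu-u(\xi_0)-O(r^2)$. By Fatou's lemma, this has a nonnegative lower limit as $r\to0$. Hence $\sup_{\R^3}|G|=e^{o(n)}$, and dividing $G$ by this supremum preserves \eqref{Gbound}.

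Let $\wh g=G$. Then \eqref{g1} and \eqref{g2} hold. Consider a point $X=\lambda nX_0$ with $X_0\in\partial K$ and $\lambda\ge(1+\vartheta)/2$. Choose $v$ with $X_0\cdot v=h(v)=1$, so that $|v|\le C$. Shifting the inversion integral by $\im\ep v$ and using \eqref{Gbound}, we get
\[
|g(X)|\le\exp\big(-n[\pi\ep(\lambda-\vartheta)-C\ep^2-o(1)]\big).
\]
For a small fixed $\ep$ this is at most $e^{-c\lambda n}$, which gives \eqref{g3}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:res}]
(i) Choose $\ep>0$ with $\Gamma\ge1+2\ep$ on $S$. For $\xi\in S$ take $v$ with $h(v)=1$ and $d(\xi,v)=\Gamma(\xi)$. The function $\phi(s)=\wh f(\xi+sv/n)/\|f\|_1$ satisfies $|\phi(s)|\le e^{\pi|\Im s|}$. On $|s|\le R=L\log n$, the random planes cross this line with mean density at least $1+\ep$. Apply Lemma \ref{lem:random} at each point of an $n^{-A-2}$-net of $S$, with a large constant $L$. The bound $|\nabla\wh f|\le Cn\|f\|_1$ extends the estimate from the net to $S$.

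(ii) Write $u_w$ for the potential of $w\,dt$, which is continuous on $\R^3\setminus\{0\}$. Choose $r<|\xi_0|/2$ and $\vartheta<1$ so that $\Gamma\le\vartheta$ within distance $2r$ of $\xi_0$. Let $|\xi-\xi_0|\le r$, $y\neq0$ and $s(t)=-t\cdot\xi/t\cdot y$. Then
\begin{equation}\label{vertical}
u_w(\xi+\im y)-u_w(\xi)=\frac12\int\log\big(1+s(t)^{-2}\big)w(t)\,dt
\le\pi\vartheta h(y)+\frac{|w|\,|y|^2}{2r^2}.
\end{equation}
Indeed, on $|s|\le r/|y|$ the density of $s$ is at most $\vartheta h(y)$, and $\int_\R\log(1+s^{-2})\,ds=2\pi$. Elsewhere the logarithm is at most $|y|^2/r^2$.

Let $\xi_1$ maximize $u_w(\xi)-B|\xi-\xi_0|^2$ on $|\xi-\xi_0|\le r$. As $B\to\infty$, $\xi_1\to\xi_0$. Maximality and \eqref{vertical} give \eqref{touch} at $\xi_1$. So there are ghosts arbitrarily near $\xi_0$, and hence at $\xi_0$.

(iii) Adding directions, we may assume $|\T_n|=\lfloor\theta|w|n\rfloor$. Pass to a subsequence with $\nu_n\to\nu$. Fix $\theta'\in(\theta,1/\kappa)$. As $w>0$, there is a smooth profile $w'\le\theta'w$ of mass $\theta|w|$. Its potential is smooth on $\R^3\setminus\{0\}$, because $u_{w'}(Oe_1)=\int\log|t_1|\,w'(Ot)\,dt$ for $O\in SO(3)$.

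The measures $\nu$ and $w'dt$ have equal mass, so $u_\nu-u_{w'}$ is constant on rays. It is upper semicontinuous and has a finite mean on $S^2$. It therefore attains a finite maximum $M$ on some ray. Let $\xi_0$ be the point of that ray with $\Gamma(\xi_0)=\kappa$. Both potentials satisfy
\[
u(\xi+\im y)=\frac1\pi\int_\R\frac{u(\xi+sy)}{1+s^2}\,ds,
\]
since each function $\log|t\cdot\zeta|$ does. Hence $u_\nu\le u_{w'}+M$ also at complex points near $\xi_0$, with equality at $\xi_0$.

The ratio \eqref{Gamma} of $w'$ is at most $\theta'\kappa<1$ at $\xi_0$. By smoothness and \eqref{vertical}, $u_{w'}$ satisfies \eqref{touch} there. So does $u_\nu$, and Lemma \ref{lem:ghost} applies.
\end{proof}

\begin{rmk}
Finding a poorly covered point by maximizing a product of linear forms is the idea behind the polynomial proofs of plank theorems \cite{OM,Zhao,GKP}. In (iii) the product is weighted by the potential of a competing scheme.
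\end{rmk}

\begin{ex}
If $K$ is the ball of diameter one and $w=\rho/4\pi$, then $\Gamma(\xi)=2\rho/(\pi|\xi|)$. Thus $m=\rho n$ isotropic random views resolve wavelengths $2/|\xi|$ down to $\pi n/m$. This is Crowther's value, and by (iii) it cannot be improved.
\end{ex}

\subsection{The cube}
Now let $K=[-\frac12,\frac12]^3$, so that $h(v)=\|v\|_1/2$. Up to scaling, a direction of the uniform scheme is distributed as a uniform random point $T$ of $Q$. The scheme therefore has profile $(\rho/2)w_0$, where $w_0(t)=\frac1{12}\|t\|_\infty^{-3}$ is twice the density of $T/|T|$.

From now on $d$ and $\Gamma$ refer to $w_0$. As $d(\xi,\cdot)$ is a seminorm, $\Gamma=\max_i\Gamma_i$ with $\Gamma_i(\xi)=2d(\xi,e_i)$. Put $\|\xi\|_*=\max(\|\xi\|_\infty,\|\xi\|_1/2)$.

\begin{lem}\label{lem:cube}
We have $\Gamma(\xi)\le1/\|\xi\|_\infty$ and $\Gamma(\xi)\le21/(20\|\xi\|_*)$. If $\xi_i$ is a coordinate of least modulus, then $\Gamma_i(\xi)\ge1/\|\xi\|_*$.
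\end{lem}

\begin{proof}
By symmetry and continuity it suffices to consider $\Gamma_1(x,y,z)$ with $x>0$ and $y\ge z>0$. Since $d(\xi,e_1)$ is twice the density of $-(yT_2+zT_3)/T_1$ at $x$,
\[
\Gamma_1=4\int_0^1\tau\,q(x\tau)\,d\tau,\qquad
q(\tau)=\frac{(y+z-|\tau|)_+-(y-z-|\tau|)_+}{4yz},
\]
where $q$ is the density of $yT_2+zT_3$. From $q\le1/(2y)$ we get $\Gamma_1\le1/y$, with equality if $x+z\le y$. Since $q$ is nonincreasing on $[0,\infty)$, Chebyshev's integral inequality gives $\Gamma_1\le2\int_0^1q(x\tau)\,d\tau\le1/x$. This proves the first assertion, and also the other two when $\|\xi\|_*=\|\xi\|_\infty$.

Otherwise $x,y,z$ are the sides of a triangle. Scale so that $x+y+z=2$, that is, $\|\xi\|_*=1$. Put $s=y-z$, so that $0\le s\le x\le1$. Integration gives
\[
4yz=(2-x)^2-s^2,\qquad 4yz\,\Gamma_1=4-\frac{10x}3-\frac{2s^3}{3x^2}.
\]
Thus $4yz(\Gamma_1-1)=\frac23x(1-s^3/x^3)-x^2(1-s^2/x^2)$. This is nonnegative for $x\le2/3$, and in particular when $x$ is the least coordinate. Next,
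\[
4yz(21-20\Gamma_1)=4-\frac{52x}3+21x^2-21s^2+\frac{40s^3}{3x^2}.
\]
The right side decreases in $s$ up to $s=21x^2/20$ and increases afterwards. If $x\ge20/21$, its minimum on $[0,x]$ is $4-4x\ge0$. Otherwise write $x=\frac{20}{21}(\frac12+\tau)$ with $|\tau|\le\frac12$. The minimum is then
\[
\tfrac4{63}\big[\tfrac74-10\tau+\tau^2(150-200\tau-100\tau^2)\big]
\ge\tfrac4{63}\big[\tfrac74-10\tau+25\tau^2\big]>0.\qedhere
\]
\end{proof}

\section{Diffraction patterns}\label{sec:patterns}

We return to discrete objects. With physical constants absorbed in $f$, the Born exit wave is $v_t=b+f_t$. Here $b=1$ in bright field, and $b=0$ in dark field, which is the case studied in \cite{F21}. A \emph{random mask} $\mu$ on $\Z_p^2$ has independent entries uniform on the unit circle. It is known, and it is the same for all directions. The data are
\[
I_tf(\theta)=\Big|\sum_{k\in\Z_p^2}\mu(k)v_t(k)e^{-2\pi\im k\cdot\theta}\Big|^2,\qquad
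\theta\in\frac{\Z^2_{2p-1}}{2p-1},\quad t\in\T .
\]
On this grid, $I_tf$ is the discrete Fourier transform of the autocorrelation of $\mu v_t$.

For a polynomial $U$ of degree at most $N$ in each of $z_1,z_2$, put
\[
M=(z_1z_2)^N,\qquad U^*=M\,\overline{U(1/\bar z_1,1/\bar z_2)} .
\]
Norms of polynomials are those of their coefficient arrays. The coefficients of $UU^*$ form the autocorrelation, and $U^*$ is the twin image. Uniqueness up to shifts, twin and phase follows from irreducibility \cite{Hayes,F12}, but irreducibility does not prevent severe ill-conditioning \cite{BEGM}. We need the following quantitative substitute.

\begin{prop}\label{prop:single}
Fix $A>0$ and let $N$ be large. Let $U=\sum_{j,k=0}^Nu_{jk}z_1^jz_2^k$ with $\|U\|_1\le1$. Suppose that $u_{00},u_{N0},u_{0N},u_{NN}$ have fixed moduli at least $\gamma=N^{-A}$ and independent uniform phases, and that the other coefficients are fixed. With probability at least $1-N^{-3}$, every $V$ of degree at most $N$ in each variable satisfies
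\[
\min_{|\lambda|=1}\min\big(\|V-\lambda U\|,\|V-\lambda U^*\|\big)\le N^C\|VV^*-UU^*\|_1 .
\]
\end{prop}

The proof uses three known facts.
\begin{enumerate}
\item[(F1)] (Donaldson, after Yomdin \cite[Proposition 29]{Don}.) For a real polynomial $P$ of degree at most $D\ge2$ on $\R^\ell$, the set $\{|x|\le1,\ P\le1\}$ is a union of at most $D^{C}$ pieces. Any two points of a piece are joined within $\{P\le2\}$ by a path of length at most $D^{C}$. Here $C$ depends only on $\ell$.
\item[(F2)] (Cartan's estimate \cite[Chapter I, Theorem 11]{Levin}.) Let $q$ be holomorphic with $|q|\le1$ on $|z-z_0|\le20r$. If $|q|\ge\ep$ somewhere in $|z-z_0|\le r$, then $|q|\ge\ep^{C}$ on some circle about $z_0$ with radius in $[r,2r]$. Here $C$ is absolute.
\item[(F3)] If $\zeta$ is uniform on the unit circle and $\max|c_j|\ge s$, then $\Pr(|c_{-1}\bar\zeta+c_0+c_1\zeta|\le\ep)\le C\sqrt{\ep/s}$. This follows by factoring a quadratic.
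\end{enumerate}

\begin{proof}[Proof of Proposition \ref{prop:single}]
Let $X$ be the zero curve of $U$ in $\mathbb P^1\times\mathbb P^1$. Like every curve of bidegree $(N,N)$, it is connected. The four closed unit bidiscs in the coordinates $(z_1^{\pm1},z_2^{\pm1})$ cover $\mathbb P^1\times\mathbb P^1$. A change of chart reverses the coefficient arrays in one or both indices. It commutes with $*$ and preserves the hypotheses. We describe each good event in one chart and impose it in all four.

Put $\Delta=\{|z|\le1+1/N\}$ and $U_0=U-u_{00}$. For $|z_1|,|z_2|\le1+2/N$, the derivatives of $U$, $U_0$ and their twins of order $j\le2$ are $O(N^j)$. Each small parameter below is a negative power of $N$, with exponent depending only on $A$.

\emph{Step 1: $X$ is smooth.}
Apply (F1) to $|\nabla U_0|^2/\kappa^2$ on the ball of radius $2$. It shows that $U_0$ maps $\{z\in\Delta^2:|\nabla U_0|\le\kappa\}$ into $N^C$ discs of radius $N^C\kappa$, where $C$ is absolute. By (F3), for small $\kappa$ the point $-u_{00}$ avoids these discs except with probability $N^{-5}$. The same argument applies in one variable. So, outside an event of probability $O(N^{-4})$:
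\begin{enumerate}
\item[(a)] $|\nabla U|\ge\kappa$ on $X\cap\Delta^2$;
\item[(b)] on the line $z_1=1$ and on each line $z_2=\omega$ with $\omega^{N+1}=1$, the restriction of $U$ has derivative of modulus at least $\kappa$ at all its zeros in the closed unit disc;
\item[(c)] $|U(1,\omega)|\ge\kappa$ for all these $\omega$.
\end{enumerate}
By (a) and the implicit function theorem, there is $r=N^{-C}$ with the following property. Around each point of $X$ in the closed unit bidisc, $X$ is a holomorphic graph of slope at most $2$, contained in $\Delta^2$, over the disc of radius $20r$ centered at one of the two coordinates of the point.

\emph{Step 2: $U^*$ is not small at the points of $X$ on a fixed line.}
Fix $|\omega|\le1$ and restrict everything to $z_2=\omega$. We claim that, except with probability $r^2N^{-4}$, we have $|U^*|\ge N^{-C}$ at all zeros of $U$ in $\Delta$.

The polynomial $H=U_0U_0^*-|u_{00}|^2M$ does not involve the phase of $u_{00}$, and $H=-u_{00}U^*$ on $X$. For fixed $z_1\in\Delta$ and $\ep\le\gamma^2/16$,
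\begin{equation}\label{smallball}
\Pr\big(|U_0|\ge\gamma/2,\ |H|\le\ep\big)\le C\ep^{1/4}/\gamma .
\end{equation}
To see this, write $U_0=W+u_{NN}M$. As a function of the phase of $u_{NN}$, $H$ has the form in (F3), with one term equal to $\bar u_{NN}W$. This handles the case $|W|\ge\sqrt\ep$. If $|W|<\sqrt\ep$ and $|U_0|\ge\gamma/2$, then $|z_1|^N\ge|M|\ge\gamma/4$. Since $W$ contains the term $u_{N0}z_1^N$, (F3) bounds the probability of this case too.

Take $r_1$ much smaller than $\gamma/N$, and an $r_1$-net of $\Delta$. Except with probability $Cr_1^{-2}\ep^{1/4}/\gamma$, the event in \eqref{smallball} occurs at no point of the net. Then each $z_1\in\Delta$ with $|U_0|\ge\gamma$ is within $r_1$ of a point where $|H|>\ep$. By (F2), it is surrounded by a circle of radius at most $2r_1$ on which $|H|\ge\ep':=\ep^{C}$.

The set $\{|H|<\ep'\}\subset\C$ has at most $2N$ components, because $H$ has degree at most $2N$ and each bounded component contains a zero. Consequently $U_0$ maps
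\[
\{z_1\in\Delta:\ |U_0|\ge\gamma,\ |H|<\ep'\}
\]
into $2N$ discs of radius $CNr_1$. The point $-u_{00}$ avoids them except with probability $CN\sqrt{Nr_1/\gamma}$. When it does, $|U^*|\ge|H|\ge\ep'$ at every zero of $U$ in $\Delta$. Choosing first $r_1$ and then $\ep$ proves the claim.

\emph{Step 3: $V$ or $V^*$ is small on all of $X$.}
Apply Step 2 to all $\omega$ in an $r$-net of the closed unit disc, and likewise with the variables exchanged. The total failure probability is $O(N^{-4})$. By (F2), each graph of Step 1 then contains a circle about its center, of parameter radius in $[r,2r]$, on which $|U^*|\ge N^{-C}$. Call the open disc in $X$ bounded by this circle a \emph{patch}.

Choose a minimal finite cover of $X$ by patches, and let $Y$ be the union of their boundaries. If two of these patches meet, neither contains the other, so the boundary of each meets the other patch. If the two boundaries were disjoint, each would lie inside the other patch. The union of the two patches would then be open and closed in $X$, although it is too small to be all of $X$. So the boundaries meet. Since $X$ is connected, it follows that $Y$ is connected.

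Put $\delta=\|VV^*-UU^*\|_1$. The central coefficient gives
\begin{equation}\label{energy}
\big|\|V\|^2-\|U\|^2\big|\le\delta .
\end{equation}
We may therefore assume that $\delta\le N^{-C_1}$ for a large constant $C_1$, the conclusion being trivial otherwise. On each circle of $Y$, in its chart,
\[
|VV^*|\le C\delta,\qquad|\nabla(VV^*)|\ge|U^*|\,|\nabla U|-CN\delta\ge N^{-C}.
\]
As $\nabla V$ and $\nabla V^*$ are $O(N^2)$, the larger of $|V|,|V^*|$ is at least $N^{-C}$ and the smaller is at most $N^C\delta$. They are thus never equal on $Y$, and their order does not depend on the chart. By connectedness the same one is smaller on all of $Y$. Replacing $V$ by $V^*$ if necessary, we have $|V|\le N^C\delta$ on $Y$.

The maximum principle extends this bound to each patch. Passing from $\Delta^2$ in one chart to the unit bidisc of another changes $|V|$ by a bounded factor. So $|V|\le N^C\delta$ on $X$ in all four closed unit bidiscs.

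\emph{Step 4: $V$ is close to a multiple of $U$.}
On a line in (b), $U$ has $N$ simple zeros in $\mathbb P^1$. Subtract from $V/U$ the term $V(\zeta)/(U'(\zeta)(z-\zeta))$ for each zero with $|\zeta|\le1$, and the corresponding term in the variable $1/z$ for each other zero. What remains is a constant $\lambda$. We have $|U(z)|\le N|z-\zeta|$ on the closed unit disc, and similarly in the other chart. Hence $|V-\lambda U|\le N^C\delta$ for $|z|=1$.

By (c), the constant for $z_2=\omega$ is within $N^C\delta$ of the constant for $z_1=1$. So one $\lambda$ serves for all the lines, and Parseval's identity gives $\|V-\lambda U\|\le N^C\delta$. Finally, \eqref{energy} and $\|U\|\ge\gamma$ give $\big||\lambda|-1\big|\le N^C\delta$.
\end{proof}

\section{Stability theorems}\label{sec:stable}

Fix $b\in\{0,1\}$. We compare objects and data by
\[
\dist(f,g)=\min_{|\lambda|=1,\ \lambda b=b}\|g-\lambda f\|,\qquad
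\delta(f,g)=\max_{t\in\T}\|I_tf-I_tg\|_\infty .
\]
A global phase is thus allowed only in dark field. We call $f$ \emph{$A$-admissible} for $\T$ if
\begin{equation}\label{adm}
\|f\|\le n^A,\qquad\min_{t,k}|b+f_t(k)|\ge n^{-A},\qquad|bp^2+\wh f(0)|\ge n^{-A}.
\end{equation}
Note that $bp^2+\wh f(0)=\sum_kv_t(k)$ for every $t$. Some condition is needed for a Lipschitz estimate, since the dark-field data are quadratic at $f=0$.

The first theorem is a quantitative form of the reduction in \cite{F21}. The competing object $g$ is unrestricted.

\begin{thm}[Stable reduction to CT]\label{thm:red}
Fix $A\ge1$. Suppose that $|\T|\le An$, that $\sigma(\T)\ge n^{-A}$, and that $f$ is $A$-admissible. With probability at least $1-1/n$ over the mask,
\begin{equation}\label{lip}
\dist(f,g)\le n^C\delta(f,g)\qquad\text{for all objects }g,
\end{equation}
where $C$ depends only on $A$.
\end{thm}

\begin{proof}
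Write $\delta=\delta(f,g)$. Parseval's identity gives $\|b+g_t\|^2\le\|v_t\|^2+\delta$, so $\|g\|\le n^C(1+\sqrt\delta)$. We may therefore assume $\delta\le n^{-C_1}$ with $C_1$ large.

For each $t$, apply Proposition \ref{prop:single} with $N=p-1$ to the array $\mu v_t/\|v_t\|_1$, conditioning on the mask away from its corners. Except with probability $O(n^{-2})$, for every $g$ and $t$ there is a unimodular $\lambda_t$ such that $b+g_t$ is within $n^C\delta$ of
\begin{equation}\label{alt}
\lambda_tv_t\quad\text{or}\quad\lambda_t\widetilde v_t,\qquad\text{where }\ \widetilde v_t(k)=\overline{\mu(k)\mu(-k)v_t(-k)} .
\end{equation}

We exclude the twin by testing against a function located outside the shadow of the cube. Say $t=(1,\alpha,\beta)$. Choose $k^0$ with entries $\pm\lfloor3n/4\rfloor$ such that $\alpha k_1^0\ge0\ge\beta k_2^0$. Put
\[
\psi(y)=\prod_{j=1}^2\cos^{2n-2}\frac{\pi(y_j-k_j^0)}p,\qquad\Psi(v)=\sum_{k\in\Z_p^2}\psi(k)v(k).
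\]
The kernel $D_p$ reproduces $\psi$, so \eqref{proj} gives $\Psi(g_t)=\sum_xg(x)\psi(x_2-\alpha x_1,x_3-\beta x_1)$. If $x_1\ge0$, then $|x_2-\alpha x_1-k_1^0|$ lies in $[n/4-1,7n/4]$, and the first factor of $\psi$ is exponentially small. If $x_1\le0$, the same holds for the second factor. Hence
\begin{equation}\label{shadow}
|\Psi(g_t)|\le e^{-cn}\|g\|\qquad\text{for every object }g .
\end{equation}
The second alternative in \eqref{alt} would therefore imply
\begin{equation}\label{twin}
\big|\,|\Psi(\widetilde v_t)|^2-b\Psi(1)^2\big|\le n^C(\delta+e^{-cn}).
\end{equation}

Group the terms of $\Psi(\widetilde v_t)$ into pairs $\{k,-k\}$. The pairs carry independent uniform phases $\overline{\mu(k)\mu(-k)}$. For $k=k^0$ and $k=k^0+(1,0)$ we have $\psi(k)\ge1/2$ and $\psi(-k)\le e^{-cn}$. Thus
\[
\Psi(\widetilde v_t)=Z+c_1\zeta_1+c_2\zeta_2,\qquad|c_1|,|c_2|\ge n^{-A}/4,
\]
with $Z,\zeta_1,\zeta_2$ independent and $\zeta_1,\zeta_2$ uniform on the unit circle. Apply (F3) first to $Z+c_2\zeta_2$, and then to $|\Psi(\widetilde v_t)|^2-b\Psi(1)^2$ as a function of $\zeta_1$. Except with probability $n^{-3}$, the left side of \eqref{twin} is at least $n^{-C}$. This event does not depend on $g$. If it holds for all $t$ and $C_1$ is large, the first alternative in \eqref{alt} holds for all $t$.

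The sums $\sum_k(b+g_t(k))$ and $\sum_kv_t(k)$ do not depend on $t$, and the second has modulus at least $n^{-A}$. So all the $\lambda_t$ are within $n^C\delta$ of one of them, say $\lambda$. The object $q=g-\lambda f$ then satisfies
\[
\|q_t-(\lambda-1)b\|\le n^C\delta\qquad\text{for all }t\in\T .
\]
The bound on $\sigma(\T)$ gives $\|q\|\le n^C(b|\lambda-1|+\delta)$. By \eqref{shadow} and $\Psi(1)\ge1$, we also have $b|\lambda-1|\le e^{-cn}\|q\|+n^C\delta$. Together these give $\|q\|+b|\lambda-1|\le n^C\delta$, which proves \eqref{lip}.
\end{proof}

It remains to decide when $\sigma(\T)$ is polynomially large.

\begin{thm}[Threshold for CT]\label{thm:CT}
Fix $\rho>0$ and let $n$ be large.
\begin{enumerate}
\item[(a)] If $\rho>2$, the uniform scheme and the single-axis scheme each satisfy $\sigma(\T)\ge n^{-C}$ with probability at least $1-1/n$.
\item[(b)] If $\rho<2$, the uniform scheme satisfies $\sigma(\T)\le e^{-cn}$ with probability tending to one. Every alias-free scheme with $|\T|\le\rho n$ satisfies the same bound.
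\item[(c)] If $\rho<40/21$, every scheme with $|\T|\le\rho n$ satisfies $\sigma(\T)\le e^{-cn}$.
\end{enumerate}
The constants depend only on $\rho$.
\end{thm}

\begin{proof}[Proof of (a)]
Let $F=\wh f$ be normalized by $\sup|F|=1$, and let $\delta$ be the largest modulus of a measured sample. As $\|f\|\le1$ and $\delta\le p\max_t\|f_t\|$, it suffices to prove $\delta\ge n^{-C}$. Let $r(\xi)$ be $n$ times the least distance to $\Z$ among the five numbers $\xi_1,\xi_2,\xi_3,\xi_1\pm\xi_2$. Below, $R$ ranges over the integers in $[L\log n,\log^2n]$, where $L$ is a large constant.

\emph{Step 1: grid points.}
We show that, with probability at least $1-1/n$, for all such $f$ and $R$,
\begin{equation}\label{grid}
|F(\xi)|\le e^R\delta+e^{-cR}\qquad\text{if }\xi\in\Lambda^3\text{ and }r(\xi)\ge R .
\end{equation}

Consider the uniform scheme. By symmetry, assume $0<\xi_1\le\xi_2,\xi_3$. Fix small constants $\kappa,\eta\in(0,1/4)$ and consider the segment
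\[
\xi'=(x,y,z)=\xi+2se_1/n,\qquad|s|\le\kappa R .
\]
On it, $|x-\xi_1|\le2\kappa\xi_1$ and $x\le1-R/(2n)$. Almost surely, each set \eqref{sheet} crosses the segment at most once. The mean number of crossings per unit of $s$ is $m/(2n)$ times
\begin{equation}\label{cross}
\frac13\sum_{\text{families}}\ \sum_{k\in\Z}\ \int_{[-1,1]^2}|t_1|\,\delta_0(t\cdot\xi'-2k)\,d\alpha\,d\beta,
\end{equation}
where $\delta_0$ is the Dirac mass.

The terms with $k=0$ add up to $\Gamma_1(\xi')$. By Lemma \ref{lem:cube}, continuity and homogeneity, this is at least $(1-o(1))/\|\xi'\|_*$, uniformly as $\kappa\to0$.

If $\|\xi'\|_*>1$, put $a=x+y+z-2$. Then $0<a\le\min(x,y,z)$ and $1/\|\xi'\|_*\ge1-a/2$. The aliased planes make up the deficit. Indeed, the terms with $k=1$ are supported on $x(1-t_1)+y(1-t_2)+z(1-t_3)=a$, and they add up to
\[
\frac13\Big[\frac a{yz}+\Big(1-\frac a{2x}\Big)\Big(\frac a{xz}+\frac a{xy}\Big)\Big]\ge\frac{2a}3 .
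\]

Discard the directions of families $2$ and $3$ with $|t_1|>1-\eta$. A direction $(\alpha,1,\beta)$ can cross at $\xi'$ only if $x+z\ge y$. Since $x\le2z$, this forces $z\ge\|\xi'\|_\infty/3$. Integrating first in $\beta$, we see that the discarded part of \eqref{cross} is at most $C\eta/\|\xi'\|_*$ with $C$ absolute. Family $3$ is treated in the same way. As $\rho>2$, for small $\kappa,\eta$ the retained crossings have mean density at least $1+\ep$, where $\ep=(\rho-2)/4$.

At a crossing of family $1$, $F(\xi')$ is a measured sample. For a retained direction $(\alpha,1,\beta)$, put
\[
\phi(k)=F(2k/p,\ -2\alpha k/p-\beta\xi_3,\ \xi_3).
\]
This is a measured sample for $k\in\Z_p$, and $\phi(px/2)=F(\xi')$ at the crossing. By \eqref{growth}, $|\phi(k)|\le e^{\pi(1-\eta/3)|\Im k|}$ for complex $k$. All integers within $R/4$ of $px/2$ belong to $\Z_p$. Lemma \ref{lem:interp} therefore gives $|F(\xi')|\le R\delta+e^{-c_1R}$, with $c_1$ depending only on $\eta$. The same holds for family $3$.

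Now apply Lemma \ref{lem:random} to $s\mapsto F(\xi+2se_1/n)$. Outside an event of probability $e^{-c\kappa R}$ that does not depend on $f$,
\[
|F(\xi)|\le e^{C\kappa R}(R\delta+e^{-c_1R})+e^{-c\kappa R},
\]
with $C,c$ depending only on $\rho$. Decrease $\kappa$ until $C\kappa\le\frac12\min(c_1,1)$. Then choose $L$ large enough for a union bound over $\xi$ and $R$. This proves \eqref{grid}.

For the single-axis scheme, assume by symmetry that $|\xi_1|<|\xi_2|$. Since $r(\xi)\ge R$, this inequality persists on the same segment. Family $1$ alone gives measured crossings of mean density $m/(2n|\xi_2|)\ge1+\ep$, and \eqref{grid} follows as before.

\emph{Step 2: real points.}
By periodicity, \eqref{grid} holds on the full grid $(2/p)\Z^3$. If $\xi\in\R^3$ has $r(\xi)\ge4R$, then $r\ge R$ at all grid points within $R$ steps of $\xi$ in each coordinate. In grid units, $F$ has type at most $2\pi/3$ in each variable. Three applications of Lemma \ref{lem:interp} give a constant $c_2\in(0,1)$ such that
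\begin{equation}\label{real}
|F(\xi)|\le e^{2R}\delta+e^{-c_2R}\qquad\text{if }r(\xi)\ge4R .
\end{equation}

\emph{Step 3: $F$ cannot concentrate where $r$ is small.}
Choose $\xi^*$ with $|F(\xi^*)|=1$, and put $\phi(s)=F(\xi^*+s(1,2,1)/n)$. Then $|\phi(s)|\le e^{2\pi|\Im s|}$. By Cauchy's estimate, $|\phi(\im y_0)|\ge1/2$ for an absolute $y_0\in(0,1)$. The Poisson inequality in the upper half-plane now gives
\begin{equation}\label{logint}
\int_\R\frac{-\log|\phi(s)|}{1+s^2}\,ds\le C_0
\end{equation}
with $C_0$ absolute. The integrand is nonnegative.

Along this line, each of the five forms defining $r$ has slope between $1/n$ and $3/n$ in modulus. So the set of $|s|\le80R$ where $r<4R$ has measure at most $40R$. If $\delta\le e^{-3R}$, then \eqref{real} gives $|\phi|\le e^{-c_2R/2}$ on at least half of the range $40R\le|s|\le80R$. That range then contributes at least $c_2/400$ to \eqref{logint}.

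Fix an integer $J>400C_0/c_2$ and take $R=2^j\lceil L\log n\rceil$ for $j=1,\dots,J$. The ranges do not overlap, so \eqref{logint} forces
$\delta>\exp(-3\cdot2^J\lceil L\log n\rceil)\ge n^{-C}$.
\end{proof}

\begin{proof}[Proof of (b) and (c)]
We first pass from a ghost to a discrete object. Let $K=[-\frac12,\frac12]^3$. Suppose that the schemes $\T_n$ have a ghost at the center of a fixed ball $B$ in the interior of $Q$, and that
\begin{equation}\label{noalias}
|t\cdot\xi|<2\qquad\text{for all }\xi\in B,\ t\in\T_n .
\end{equation}
Here the directions are scaled as in Section \ref{sec:discrete}. Let $g$ satisfy \eqref{g1}--\eqref{g3} for this ball, and let $f$ be its restriction to $\Z_n^3$. Poisson summation, with \eqref{g2} and \eqref{g3}, gives $\wh f=\wh g+O(e^{-cn})$ on $Q$. By \eqref{sheet} and \eqref{noalias}, each measured sample lies outside $B$ or on a plane $t^\perp$. So all measured samples are $O(e^{-cn})$. On the other hand $\|f\|\ge n^{-3/2}/2$ by \eqref{growth}. Hence $\sigma(\T_n)\le e^{-cn}$. Note that such a ball exists around any $\xi_0$ with $\|\xi_0\|_*<1$, whatever the directions.

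For the uniform scheme with $\rho<2$, take $\xi_0=(0,a,0)$ with $\rho/2<a<1$. By Lemma \ref{lem:cube}, $(\rho/2)\Gamma(\xi_0)<1$. Theorem \ref{thm:res}(ii) gives a ghost at $\xi_0$ almost surely, and its constants are not random by Lemma \ref{lem:ghost}. This proves the first part of (b).

If (c) failed, there would be schemes with $|\T_n|\le\rho n$ and $\sigma(\T_n)\ge e^{-o(n)}$ along a sequence $n\to\infty$. Apply Theorem \ref{thm:res}(iii) with $w=w_0$, $\theta=\rho/2$ and $21/20<\kappa<2/\rho$. A subsequence has a ghost at a point $\xi_0$ with $\Gamma(\xi_0)=\kappa$. Lemma \ref{lem:cube} gives $\|\xi_0\|_*<1$, a contradiction.

For alias-free schemes with $\rho<2$, argue in the same way with $1<\kappa<2/\rho$. Now Lemma \ref{lem:cube} gives $\|\xi_0\|_\infty<1$, and \eqref{noalias} holds because $\|t\|_1\le2$.
\end{proof}

Combining the two theorems gives the final result.

\begin{thm}[Threshold for tomographic phase retrieval]\label{thm:main}
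Fix $\rho>0$, $A\ge1$ and $b\in\{0,1\}$, and let $n$ be large.
\begin{enumerate}
\item[(a)] Let $\rho>2$. With probability at least $1-1/n$, the uniform scheme has the following property. For each $A$-admissible object $f$, with probability at least $1-1/n$ over a single random mask,
\[
\dist(f,g)\le n^C\delta(f,g)\qquad\text{for all objects }g .
\]
The same holds for the single-axis scheme when $b=1$.
\item[(b)] Let $\T$ be as in Theorem \ref{thm:CT}(b) or (c). For every phase mask and every object $f$, there is an object $g$ with
\[
\dist(f,g)=1,\qquad\delta(f,g)\le e^{-cn}(1+\|f\|).
\]
For the uniform scheme with $\rho<2$, this holds with probability tending to one.
\end{enumerate}
\end{thm}

\begin{proof}
Part (a) follows from Theorems \ref{thm:CT}(a) and \ref{thm:red} after increasing $A$. For (b), take an object $q$ with $\|q\|=1$ and $\max_t\|q_t\|\le e^{-cn}$. Adjust its phase so that $\langle q,f\rangle\ge0$, and put $g=f+q$. Then $\dist(f,g)=1$. Each diffracted amplitude of $f$ is at most $n^C(1+\|f\|)$, and it changes by at most $pe^{-cn}$ when $f$ is replaced by $g$.
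\end{proof}

\begin{ex}[Bright field]
Let $b=1$ and $\sigma(\T)\ge n^{-C}$. Suppose $f$ is weak, in the sense that $|f_t(k)|\le1/2$ for all $t,k$. The Born approximation presupposes a bound of this kind. Then $|v_t|\ge1/2$, $|\sum_kv_t(k)|\ge p^2/2$ and $\|f\|\le p/(2\sigma(\T))$. So all weak objects are admissible with the same $A$.
\end{ex}

\begin{ex}[Dark field]
Let $b=0$ and use the uniform scheme. Let $f=f_0+n^{-B}G$, where $f_0$ is any fixed object with $\|f_0\|\le n^B$ and $G$ has independent standard complex Gaussian entries. With probability $1-O(1/n)$, all slopes are at distance at least $n^{-2}$ from $\Z$. In \eqref{proj}, the coefficient of $f(1,0,0)$ has modulus at least $|\sin\pi\alpha\,\sin\pi\beta|/p^2$, and similarly for the other families. Hence $\wh f(0)$ and all $f_t(k)$ are Gaussian with standard deviation at least $n^{-B-6}$. By a union bound, $f$ is $A$-admissible with probability $1-O(1/n)$, for an $A$ depending only on $B$.
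\end{ex}

\section{Conclusion and discussions}\label{sec:end}

In the discrete Born model, polynomial stability sets in at $2n$ uniformly random views, for CT and for phase retrieval of admissible objects alike. Losing the phases thus costs no additional views to leading order. The threshold is not a count of equations: just below it, CT has nearly $8n^3$ samples for $n^3$ unknowns. It is consistent with the noisy reconstructions from $3n$ random views reported in \cite{CF}.

The question of the optimal scheme has an exact answer in two settings. In the continuum, every positive continuous density of directions is asymptotically optimal for the frequencies it resolves. Among alias-free discrete schemes, the optimal number of views is $(2+o(1))n$, attained by tilting about one axis. When aliasing is allowed, we have shown only that the optimal constant lies in $[40/21,2]$.

Several other matters are left open. We have not treated $\rho=2$ or optimized the exponents $C$. The estimate \eqref{lip} controls every object that fits the noisy data, but it does not supply an efficient way to find one. The good set of masks in Theorem \ref{thm:main}(a) depends on the object. Finally, admissibility in dark field relies on the tails of the Dirichlet kernel outside the geometric shadow. It would be useful to know whether the threshold remains $2n$ for dark-field projections that vanish there.

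\end{document}
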